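# Global κ-exponential stabilization of underactuated ships with unknown dynamics of unknown order

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study point stabilization of a ship whose model is unknown, including its order. One hybrid controller is constructed that measures only position and heading, respects the input limits, and contains no parameter or parameter bound of the ship. The velocity dynamics is assumed to be finite-dimensional and ultimately bounded, and to come to rest when the actuators are off, with an exponentially stable linearization. Global κ-exponential convergence is proved in two cases. In the first, the dynamics has a second-order expansion at rest and two actuators produce independent steady motions, one of which turns the ship. This covers asymmetric hulls with heave, roll, pitch, quadratic damping and rational fluid memory. In the second, the dynamics is smooth and the actuators are arbitrary. The controller then succeeds if and only if the ship can be parked locally, with a Hölder-exponential estimate, by open-loop inputs designed from the exact model.

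## 1. Introduction

Point stabilization of underactuated ships has been studied for three decades on the surge–sway–yaw model [2]. For diagonal inertia and damping matrices there are local exponential [3], global uniform asymptotic [4] and global κ-exponential [5] designs. Ma [1] achieved global uniform asymptotic stabilization with non-diagonal matrices. He left open the removal of three assumptions: (A1) high-order damping, heave, roll and pitch are negligible; (A2) the model is known; (A3) there are no disturbances. Later work allows unknown parameters with known bounds [6], gives parameter-free laws subject to gain conditions [7], and parks a known ship by time-invariant feedback [8]. These designs use the three-degree-of-freedom equations of a port–starboard symmetric hull. We know of no global stabilization result that includes heave, roll and pitch, and of no global exponential result that needs no quantitative knowledge of the ship.

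This work removes (A1) and (A2) for point stabilization of ships that coast to rest (Assumption 1 below). A single controller gives global κ-exponential convergence for all such ships with two effective actuators and a second-order expansion at rest (Theorem 1). For smooth ships with any actuators, the same controller gives a global Hölder-exponential estimate whenever a designer with the exact model could obtain a local one (Theorem 2). A variant tolerates small disturbances and sensor errors (Theorem 3). Trajectory tracking is not treated.

The difficulty is one of scale. Removing a sideways error $s$ requires a manoeuvre of size $\sqrt s$, and the unknown transients of that manoeuvre hide the error. They fall below $s$ only after a time of order $\log(1/s)$. Exponential convergence survives such waits if each manoeuvre reduces $s$ to $s^{1+\omega}$ for some $\omega>0$. We obtain this accuracy by calibrating the ship before every manoeuvre, with experiments that displace it by only $O(s)$.

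Several ingredients are classical. Switching through a countable list of candidates comes from universal control of linear plants [9–11]; a supervisory design for a nonholonomic system with parametric uncertainty is in [12]. Stabilization by repeated open-loop manoeuvres is developed in [13,14]. We also use bilinear approximation of input–output maps [15] and identification of bilinear systems from step inputs [16].

Section 2 formulates the problem. Section 3 gives the controller and treats two actuators, Section 4 treats arbitrary actuators, and Section 5 treats disturbances. Ship models are examined in Section 6, and Section 7 concludes.

**Notations:** The pose $(x,y,\psi)$ is written as a matrix $g\in SE(2)$, and the target is the identity $I$. Body velocities $(u,v,r)$ are identified with elements of $se(2)$. The left-invariant metric $dx^2+dy^2+d\psi^2$ defines $\operatorname{dist}$, and $|g|=\operatorname{dist}(g,I)$. On bounded sets this distance is equivalent to the matrix distance, and the group operations are Lipschitz. For inputs, $|\tau|$ is the maximum norm. The letters $C,c$ denote positive constants that may change from line to line. For $0<s\le 1/3$ we write $L=\log(1/s)>1$.

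## 2. Problem formulation

The ship is described by

$$\dot g=g\,\nu(w),\qquad \dot w=f(w,\tau),\qquad \tau\in[-1,1]^m. \tag{1}$$

The finite-dimensional vector $w$ collects the velocities and all other internal states. The maps $f,\nu$ are locally Lipschitz, with $f(0,0)=0$ and $\nu(0)=0$. We put $\xi=(g,w)$ and $\|\xi\|=|g|+\|w\|$. The ship *coasts* when $\tau=0$.

**Assumption 1.** The map $f(\cdot,0)$ is differentiable at $0$ with Hurwitz Jacobian $A$. There are a neighbourhood $\mathcal W$ of $0$ that is forward invariant under all inputs, a class $\mathcal{KL}$ function $\chi$ and a constant $R_0$ such that, for $w(0)\in\mathcal W$,

$$\|w(t)\|\le\chi(\|w(0)\|,t)+R_0\ \text{ for every input},\qquad \|w(t)\|\le\chi(\|w(0)\|,t)\ \text{ for }\tau=0 .$$

In the models of Section 6, $\mathcal W$ is the whole space. For a ship that can capsize, any compact part of the basin of the upright rest state lies in such a set $\mathcal W$, provided that the physical input limit is small enough. One takes a sublevel set of a converse Lyapunov function [17, Theorem 4.17].

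The control objective is: *find one causal controller, which knows only $m$ and measures only $g$, such that*

$$\|\xi(t)\|+|\tau(t)|\le C(\|\xi(0)\|)\,\|\xi(0)\|^{\eta}e^{-\lambda t}\qquad\text{for all }\xi(0)\in SE(2)\times\mathcal W,\ t\ge0. \tag{2}$$

The constants $\eta,\lambda>0$ and the continuous nondecreasing function $C(\cdot)$ may depend on the ship. This is the global κ-exponential estimate of [1], with a comparison function that is Hölder at zero. It concerns the state of the ship; the controller starts from a prescribed internal state.

We record three consequences of Assumption 1. By (b) below, a coasting ship has a limiting pose, which we call its *stopping pose*. For an input $\tau$ of bounded support, $\Phi(\tau)$ denotes the stopping pose reached from $(I,0)$.

**Lemma 1.** There is $\gamma>0$ such that for each $R$ there are $C,\beta_0>0$ with the following properties, for all $w(0)\in\mathcal W$ with $\|w(0)\|\le R$.

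(a) $\|w(t)\|\le C(\|w(0)\|+\sup|\tau|)$.

(b) If $\tau=0$, then $\|w(t)\|$ and the length of the path of $g$ after time $t$ are at most $C\|w(0)\|e^{-\gamma t}$.

(c) If $g(0)=I$ and $\tau=0$ after time $T$, then $\operatorname{dist}(g(\infty),\Phi(\tau))\le Ce^{CT}\|w(0)\|^{\beta_0}$.

**Proof.** For small data, a quadratic Lyapunov function of $A$ gives (a) and (b). For other data, (a) follows from boundedness, and (b) holds because a small ball is reached in bounded time. For (c), compare the two solutions by Gronwall's inequality up to time $T+T'$, and use (b) afterwards. The distance is at most $C(\|w(0)\|e^{C(T+T')}+e^{-\gamma T'})$. Minimizing over $T'\ge0$ gives (c). □

**Remark 1.** To first order, the key variable $z$ of [1] is a linear combination of the lateral position and the heading of the stopping pose. There it is computed from the model. Here the stopping pose is measured by waiting.

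## 3. Point stabilization with two actuators

Let $\hat g(t)$ be the measured pose. It equals $g(t)$ in Theorems 1 and 2. For use in Section 5 we allow it to be any continuous signal, and call $\sup\operatorname{dist}(\hat g,g)$ the sensor error.

A *routine of size $k$* is a causal rule with two arguments, a scale $s\in(0,1/3]$ and a waypoint $g^*$. From pose measurements it generates an input with $|\tau|\le s^{1/k}$, for a time at most $kL$.

A routine is *accurate* for a given ship if there are $p\ge2$ and $\omega>0$ with the following property for all small $s$. Whenever it starts with $\|w\|\le s^p$ and $\operatorname{dist}(\hat g,g^*)\le s$, and the sensor error is at most $s^p$, the stopping pose at its end is within $s^{1+\omega}$ of $g^*$.

Two countable families of routines are defined below, independently of the ship. Add the routine that does nothing. Arrange all of them in a sequence $\mathcal R_1,\mathcal R_2,\dots$ in which each occurs infinitely often and $\mathcal R_N$ has size at most $N$.

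The following *loop* starts with $N=1$ and $s=1/3$.

- **(S1)** Coast until the time $\vartheta$ spent in this step first satisfies $\min\{|\hat g|,s^2\}\ge e^{-\vartheta/(N+1)}$. If this never happens, keep coasting.
- **(S2)** Skip this step on the first pass. Otherwise, if $|\hat g|>d-s+s^{1+1/N}$, declare a failure and increase $N$ by one.
- **(S3)** Set $d=|\hat g|$ and $s=\min\{d,1/(N+2)\}$. Let $g^*$ lie at distance $s$ from $\hat g$ on a shortest path to $I$. Run $\mathcal R_N$ and return to (S1).

**The controller $\mathcal U$** starts the loop at time $0$ and restarts it from scratch at the times $T_j=j!$, $j\ge1$. Each completed step (S1) lasts at least $4\log3$, so switchings do not accumulate.

**Lemma 2.** Suppose that Assumption 1 holds and that some routine is accurate. For each $R$ there are $C,p>0$ and $c,\eta\in(0,1)$ with the following property. If the loop runs on $[0,P]$ from $w(0)\in\mathcal W$, $\|w(0)\|\le R$, with sensor error $\varepsilon\le e^{-pP}$, then

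$$\|\xi(t)\|+|\tau(t)|\le C(\|\xi(0)\|+\varepsilon)^\eta\, e^{C|g(0)|-ct},\qquad 0\le t\le P. \tag{3}$$

**Proof.** Take $p,\omega$ from the accurate routine. By Assumption 1, $w$ is bounded in terms of $R$, so Lemma 1 applies from any starting time with the same constants.

Let the $n$-th step (S1) have duration $\vartheta_n$ and end at $t_n\le P$. Let $d_n,s_n,L_n,N_n$ be the values in the following step (S3), with $s_0=1/3$ and $N_0=1$. By continuity,

$$\vartheta_n=(N_{n-1}+1)\max\{\log(1/d_n),\,2L_{n-1}\}.$$

Since $N_n\le N_{n-1}+1$, we have $s_{n-1}^2\le1/(N_n+2)$. Therefore

$$\max\{N_nL_n,\,N_{n-1}L_{n-1}\}\le\vartheta_n\le2(N_{n-1}+1)(L_n+L_{n-1}). \tag{4}$$

In particular $L_n\le P$, so $\varepsilon\le s_n^p$. Also $\|w(t_n)\|\le Cs_n^{\gamma N_n}$ by Lemma 1(b).

*Step 1: the number of failures is bounded.* Take a large $N_*$ for which $\mathcal R_{N_*}$ is the accurate routine, and suppose that $N_n=N_*$. Then $s_n\le1/(N_*+2)$ is small and $\|w(t_n)\|\le s_n^p$. So the stopping pose after the routine is within $s_n^{1+\omega}$ of $g^*$. By (4), $g(t_{n+1})$ is within $Cs_n^{\gamma N_*}\le s_n^2$ of that stopping pose. Since $|g^*|=d_n-s_n$, for large $N_*$ we get

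$$d_{n+1}\le d_n-s_n+s_n^{1+\omega}+2s_n^2\le d_n-s_n+s_n^{1+1/N_*}.$$

Hence $N$ never exceeds $N_*$, and there are fewer than $N_*$ failures.

*Step 2: one cycle.* Put $2\mu=\min\{\gamma,1/N_*\}$. On $[t_n,t_{n+1})$, Lemma 1 gives $\|w\|+|\tau|\le Cs_n^{2\mu}$. The path of $g$ on this interval has length at most $CL_ns_n^{2\mu}\le Cs_n^\mu$. Thus every cycle satisfies

$$d_{n+1}\le d_n+C\min\{d_n,1\}^\mu. \tag{5}$$

Only failures increase $d_n$. Hence $d_n\le|g(0)|+C$, and so $d_n\le C(1+|g(0)|)s_n$.

*Step 3: elapsed time.* Consider the positive decreasing function $\Lambda(d)=-\log(1-e^{-d})$. It is asymptotic to $\log(1/d)$ at zero and to $e^{-d}$ at infinity. For fixed $N$ and $s=\min\{d,1/(N+2)\}$, the ratio

$$\Lambda(d-s+s^{1+1/N})/\Lambda(d)$$

is continuous and greater than one. Its limits at zero and at infinity are also greater than one. So a cycle without failure multiplies $\Lambda_n=\Lambda(d_n)$ by at least a fixed $b>1$. In the same way, (5) shows that a failure multiplies $\Lambda_n$ by at least a fixed positive number. By Step 1,

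$$\Lambda_n\ge c\,b^{\,n-i}\Lambda_i\qquad(1\le i\le n). \tag{6}$$

We also have $L_n-C\le\Lambda_n\le 2L_n$ and $\Lambda_1\ge e^{-d_1}$. Taking $i=1$ in (6) gives $n\le C(L_n+|g(0)|)$. Then (4) and (6) give

$$t_n\le C\sum_{i=0}^nL_i\le C(n+\Lambda_n)\le C(L_n+|g(0)|).$$

*Step 4: decay.* Fix $t\le P$. We claim that for some $\ell\ge0$,

$$t\le C(\ell+|g(0)|),\qquad \|\xi(t)\|+|\tau(t)|\le C(1+|g(0)|)e^{-c\ell}. \tag{7}$$

Suppose that the $n$-th routine is running at time $t$, or that the coasting after it has lasted $\vartheta\le2(N_n+1)L_n$. Then Steps 2 and 3 give (7) with $\ell=L_n$. For the initial coasting ($n=0$), this choice works trivially. Otherwise $\vartheta>2(N_n+1)L_n$ and (S1) has not ended, so $|\hat g|\le e^{-\vartheta/(N_n+1)}$. Since $\|w\|\le Ce^{-\gamma\vartheta}$ and $\varepsilon\le e^{-\vartheta}$, (7) holds with $\ell=\vartheta$. Eliminating $\ell$, we obtain, with $c<1$,

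$$\|\xi(t)\|+|\tau(t)|\le Ce^{C|g(0)|-ct}. \tag{8}$$

*Step 5: the Hölder factor.* Let $\delta=\|\xi(0)\|+\varepsilon$. We may assume $\delta<1$. Before the first routine starts, $\tau=0$ and $\|\xi\|\le C\delta$, and we take the geometric mean of this bound and (8). Afterwards $t\ge t_1\ge\log(1/d_1)$ with $d_1\le C\delta$, so $e^{-ct/2}\le(C\delta)^{c/2}$. In both cases (3) follows, with $c/2$ in place of both $c$ and $\eta$. □

**Lemma 3.** If Assumption 1 holds and some routine is accurate, then $\mathcal U$ achieves (2).

**Proof.** Take $C,c,\eta$ from Lemma 2 for the radius $R_0+1$, and let $\|\xi(0)\|\le R$. Since $w$ is bounded, $\|\xi(T_j)\|\le C_RT_j$. For large $j$, depending only on $R$, we have $\|w(T_j)\|\le R_0+1$. Then (3) gives, again for large $j$,

$$\|\xi(T_{j+1})\|\le C(C_RT_j)^\eta e^{CC_RT_j-cjT_j}\le e^{-cT_{j+1}/2}.$$

Applying (3) once more on each later interval yields

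$$\|\xi(t)\|+|\tau(t)|\le C_R'e^{-\eta ct/2}\qquad(t\ge0).$$

The rate does not depend on $R$. Before any routine starts we have $\|\xi\|\le C_R\|\xi(0)\|$, so none starts before time $\log(1/(C_R\|\xi(0)\|))$. Step 5 above now gives (2). □

It remains to construct accurate routines. The next assumption allows damping terms such as $|v|v$ and $|r|v$.

**Assumption 2.** Near zero,

$$f=Aw+B\tau+f_2(w,\tau)+O(\|(w,\tau)\|^3),\qquad \nu=Hw+\nu_2(w)+O(\|w\|^3),$$

where $f_2,\nu_2$ are locally Lipschitz and positively homogeneous of degree two.

The $3\times m$ matrix $G=-HA^{-1}B$ is the static gain from $\tau$ to $(u,v,r)$.

**Routines of the first family.** Such a routine is specified by two input channels, labelled $1$ and $2$, and by positive integers $\ell,q$. A *pulse of area $a$* in channel $i$ is the input $\tau_i=a/\ell$ for a time $\ell$, with the other inputs zero, followed by coasting for a time $qL$.

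1. In each channel apply pulses of areas $\pm s/2$ and $\pm s$, and record the relative displacement of each.
2. For each channel and each sign, fit $a\hat X_i^\pm+a^2\hat Q_i^\pm$ to the logarithms of the two records. Let $\hat\Phi_i(a)$ be the exponential of this expression, taken with the sign of $a$.
3. Measure $h=\hat g^{-1}g^*$. Minimize $\operatorname{dist}\big(\hat\Phi_1(a_1)\hat\Phi_2(a_2)\hat\Phi_1(a_3)\hat\Phi_2(a_4),h\big)$ over $|a_j|\le s^{2/5}$, and apply these four pulses.

**Theorem 1.** Suppose that Assumptions 1 and 2 hold, that $G$ has rank at least two, and that its yaw row is nonzero. Then $\mathcal U$ achieves (2).

**Proof.** Choose independent columns $X_1,X_2$ of $G$ whose yaw components $r_1,r_2$ are not both zero. Then $r_1X_2-r_2X_1$ is a nonzero translation, and $[X_1,X_2]$ is this translation turned by a right angle. Hence $X_1,X_2,[X_1,X_2]$ is a basis of $se(2)$.

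*Expansion of a pulse.* Let $\Phi_i(a)$ be the stopping pose after a pulse of area $a$ from $(I,0)$. Write the input as $|a|U$. Let $w_1,w_2$ solve

$$\dot w_1=Aw_1+BU,\qquad \dot w_2=Aw_2+f_2(w_1,U)$$

from zero. On a ball of radius $\rho$, the maps $f_2,\nu_2$ have Lipschitz constant $O(\rho)$. Variation of constants therefore gives

$$\nu(w)=|a|V_1+a^2V_2+O(|a|^3e^{-ct}),\qquad V_1=Hw_1,\quad V_2=Hw_2+\nu_2(w_1).$$

Integrating $\dot g=g\nu$ to second order,

$$\log\Phi_i(a)=aX_i+a^2Q_i^\pm+O(|a|^3),\qquad Q_i^\pm=\int_0^\infty V_2\,dt+\frac12\iint_{t'<t}[V_1(t'),V_1(t)]\,dt'dt. \tag{9}$$

We claim that $Q_i^\pm=O(1/\ell)$ as $\ell\to\infty$. The first integral is bounded by $C\|U\|_{L^2}^2=C/\ell$. For the second, write $V_1=GU+HA^{-1}\dot w_1$. The input $U$ has two jumps of size $1/\ell$, so $\|\dot w_1\|_{L^1}=O(1/\ell)$. The term $GU$ has bounded $L^1$ norm, and all its values are multiples of $X_i$, so they commute. This proves the claim.

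*Four pulses reach any nearby pose.* Put $\bar\Phi_i(a)=\exp(aX_i+a^2Q_i^\pm)$. For $z\in[-1,1]^3$ take

$$(a_1,a_2,a_3,a_4)=(\rho,\ \rho z_3,\ -\rho+\rho^2z_1,\ -\rho z_3+\rho^2z_2).$$

The Baker–Campbell–Hausdorff formula gives

$$\rho^{-2}\log\big(\bar\Phi_1(a_1)\bar\Phi_2(a_2)\bar\Phi_1(a_3)\bar\Phi_2(a_4)\big)=z_1X_1+z_2X_2+z_3[X_1,X_2]+E(z),$$

where $E$ is continuous and $E=O(1/\ell)+O(\rho)$. Fix $\ell$ so large that, for small $\rho$, the coordinates of $E$ in this basis are at most $1/2$ in absolute value. By Brouwer's fixed point theorem, the right side then covers $[-1/2,1/2]^3$. So every small $h$ equals such a product, with $a_j=O(|h|^{1/2})$.

*Accuracy.* By Lemma 1(b,c), we can choose $p$ and $q$ so that each actual pulse displacement, and each record, is within $O(s^3)$ of the corresponding $\Phi_i(a)$. By (9),

$$\hat X_i^\pm-X_i=O(s^2),\qquad \hat Q_i^\pm-Q_i^\pm=O(s).$$

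Thus $\Phi_i$, $\bar\Phi_i$ and $\hat\Phi_i$ agree up to $O(s^{6/5})$ for $|a|\le s^{2/5}$. The calibration moves the ship by $O(s)$, so $|h|=O(s)$. The areas $O(s^{1/2})$ found above are admissible in step 3, and the minimum there is therefore $O(s^{6/5})$. Hence the final stopping pose is within $O(s^{6/5})$ of $g^*$. The routine is accurate with $\omega=1/6$, and Lemma 3 applies. □

## 4. Point stabilization with arbitrary actuators

Theorem 1 does not apply to a ship with a single actuator, or to a rudder that has no effect at rest. For such ships we identify the response to arbitrarily high order.

Fix positive integers $K,J$. A *model* $\theta$ consists of a vector $b\in\mathbb R^J$, a linear map $\mathsf c$ from $\mathbb R^J$ to the $3\times3$ matrices, and $J\times J$ matrices $A_\alpha$ indexed by the multi-indices $\alpha\in\mathbb N^m$ with $|\alpha|\le K$. All entries lie in $[-J,J]$, so the models form a cube $\Theta$. The output $Y_\theta(t;\tau)$ is defined by

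$$\dot z_j=\sum_{|\alpha|\le j}\tau^\alpha A_\alpha z_{j-|\alpha|}\quad(0\le j\le K),\qquad Y_\theta=\mathsf c\,(z_0+\dots+z_K), \tag{10}$$

with $z_0(0)=b$ and $z_j(0)=0$ for $j\ge1$. Replacing $\tau$ by $a\tau$ multiplies $z_j$ by $a^j$. So $Y_\theta(t;a\tau)$ is a polynomial in $a$ of degree at most $K$.

We use the Łojasiewicz inequality [18, Theorem 6.4]. If $\varphi_1,\varphi_2$ are real analytic on an open set and $\varphi_2$ vanishes wherever $\varphi_1$ does, then on each compact subset $|\varphi_2|\le C|\varphi_1|^\beta$ for some $C,\beta>0$.

**Lemma 4.** There are finitely many step inputs $U_i:[0,h_i]\to[-1,1]^m$ and constants $C,\beta>0$, depending only on $m,K,J$, such that

$$\|Y_\theta(t;\tau)-Y_{\theta'}(t;\tau)\|\le Ce^{Ct}\Delta^\beta,\qquad \Delta=\max_i\|Y_\theta(h_i;U_i)-Y_{\theta'}(h_i;U_i)\|,$$

for all $\theta,\theta'\in\Theta$, all $t\ge0$ and all inputs with $|\tau|\le1$.

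**Proof.** The difference of the two outputs is the output $\bar{\mathsf c}z$ of a system

$$\dot z=F(\tau)z,\qquad z(0)=\bar b,\qquad F(\tau)=\sum_{|\alpha|\le K}\tau^\alpha F_\alpha .$$

Its dimension is $J'=2J(K+1)$, and its coefficients are linear in $(\theta,\theta')$. Let $\Gamma=\{0,1/K,\dots,1\}^m$. By polynomial interpolation, the matrices $F(\tau)$, $\tau\in\Gamma$, span the same space as the $F_\alpha$. Choose $h_0>0$ such that $\|h_0F(\tau)\|<\log2$ for all $\tau\in\Gamma$, on an open neighbourhood of $\Theta^2$. As tests $U_i$, take all inputs made of fewer than $J'$ steps of length $h_0$ with values in $\Gamma$, including the empty input.

Suppose that $\Delta=0$ at some point of this neighbourhood. Consider the span of the vectors obtained from $\bar b$ by applying at most $j$ of the matrices $e^{h_0F(\tau)}$, $\tau\in\Gamma$. These spans become stationary by $j=J'-1$, and $\bar{\mathsf c}$ annihilates the final one. It is invariant under each $e^{h_0F(\tau)}$. By the logarithmic series it is invariant under each $F(\tau)$, $\tau\in\Gamma$, and hence under each $F_\alpha$. Thus $\bar{\mathsf c}W\bar b=0$ for every word $W$ in the $F_\alpha$.

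The entries of these words are polynomials in $(\theta,\theta')$. By Hilbert's basis theorem, the words generate a finitely generated module over that polynomial ring. So there is $j_0$ such that every word of length $j_0+1$ is a combination of shorter words with polynomial coefficients. The Łojasiewicz inequality, applied to sums of squares, gives $\|\bar{\mathsf c}W\bar b\|\le C\Delta^\beta$ on $\Theta^2$ for all words of length at most $j_0$. The polynomial coefficients are bounded on $\Theta^2$, so induction gives

$$\|\bar{\mathsf c}W\bar b\|\le C^{j+1}\Delta^\beta\quad\text{for all words of length } j.$$

In the Peano–Baker series for $\bar{\mathsf c}z(t)$, a word of length $j$ is multiplied by an iterated integral of size at most $t^j/j!$. Summing the series proves the lemma. □

**Routines of the second family.** Such a routine is specified by positive integers $k<k'$ and $K,J,M,q$. Put $\sigma=s^M$, and measure $h=\hat g^{-1}g^*$ at the start.

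1. For each test $U_i$ and each $a\in\{\sigma/K,2\sigma/K,\dots,\sigma\}$, apply $aU_i$, record the relative displacement at its end, and coast for a time $qL$.
2. For each $i$, interpolate these records, and the value $I$ at $a=0$, by a polynomial in $a$ of degree at most $K$. Let $\hat Y_i$ be its value at $a=1$. Choose $\hat\theta\in\Theta$ minimizing $\max_i\|Y_\theta(h_i;U_i)-\hat Y_i\|$.
3. Among step inputs supported in $[0,kL]$ and bounded by $s^{1/k}$, choose one for which $\|Y_{\hat\theta}(k'L;\tau)-h\|$ is within $s^2$ of its infimum. Apply it.

Each routine of either family has finite size. This completes the definition of $\mathcal U$.

**Theorem 2.** Suppose that Assumption 1 holds and that $f,\nu$ are $C^\infty$ near zero. The following are equivalent.

(i) There are $C,\eta,\lambda>0$ such that, from every state $(g_0,0)$ with $|g_0|$ small, some open-loop input achieves $\|\xi(t)\|+|\tau(t)|\le C|g_0|^\eta e^{-\lambda t}$.

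(ii) There is an integer $k$ such that, for all small $s$ and all $|h|\le s$, some step input supported in $[0,kL]$ and bounded by $s^{1/k}$ satisfies $\operatorname{dist}(\Phi(\tau),h)\le s^{1+1/k}$.

(iii) The controller $\mathcal U$ achieves (2).

**Proof.** Clearly (iii) implies (i).

Assume (i), and take the input for $g_0=h^{-1}$. By left invariance, it steers $(I,0)$ towards $(h,0)$. Switch it off at time $kL$. By Lemma 1(b), the stopping pose is within $Cs^{\eta+\lambda k}$ of $h$, and the input is bounded by $Cs^\eta$. For large $k$, approximation in $L^1$ by a step input gives (ii).

Assume (ii). By Lemma 3, it suffices to find an accurate routine of the second family. Take $k$ from (ii), $K=3k$, and $k'$ with $\gamma(k'-k)\ge2$.

*The true model.* Let $(g,w)$ be the solution from $(I,0)$ under the input $aU$, where $|U|\le1$ and $|a|$ is small. Then $w=O(a)$, so $\partial f/\partial w$ stays close to $A$ and the variational equations are uniformly exponentially stable. By induction, each $\partial_a^jw$ is bounded uniformly in $t$ and $U$. Integrating the kinematics, we see that $g(t)$ differs from its Taylor polynomial of degree $K$ in $a$ by at most

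$$C|a|^{K+1}(1+t)^{K+2}. \tag{11}$$

Let $z$ list the products of the entries of $g$ with the monomials in $w$ of degree at most $K$. Expand $f$ and $\nu$, and discard the terms of degree above $K$ in $w$ or in $\tau$. On bounded time intervals this gives

$$\dot z=\sum_{|\alpha|\le K}\tau^\alpha A_\alpha z+O(a^{K+1})$$

with constant matrices $A_\alpha$. So the homogeneous Taylor terms of $z$ satisfy (10). Choose $J$ large and pad with zeros. We obtain $\theta_*\in\Theta$ such that, for every $U$, the Taylor polynomial of $g(t)$ is $Y_{\theta_*}(t;aU)$. By (11) and Lemma 1(b), every input allowed in step 3 satisfies

$$Y_{\theta_*}(k'L;\tau)=\Phi(\tau)+O(s^2). \tag{12}$$

*Identification.* With $C,\beta$ from Lemma 4, choose $M\ge2$ such that $M\beta\ge Ck'+2$. Let $p$ and $\gamma q$ be at least $M(K+1)$. Each test then starts with $w=O(\sigma^{K+1})$. By Gronwall's inequality and (11), its record equals $Y_{\theta_*}(h_i;aU_i)+O(\sigma^{K+1})$. Extrapolation to $a=1$ amplifies errors by $O(\sigma^{-K})$, so

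$$\hat Y_i=Y_{\theta_*}(h_i;U_i)+O(\sigma).$$

By minimality, $\hat\theta$ also fits the data within $O(\sigma)$. Lemma 4 and (12) now give, for every input allowed in step 3,

$$\|Y_{\hat\theta}(k'L;\tau)-\Phi(\tau)\|=O(s^{M\beta-Ck'})+O(s^2)=O(s^2).$$

*The manoeuvre.* By (ii), the infimum in step 3 is $O(s^{1+1/k})$. Hence the chosen input satisfies $\operatorname{dist}(\Phi(\tau),h)=O(s^{1+1/k})$. The tests have moved the ship by $O(\sigma)=O(s^2)$. By Lemma 1(c), the residual internal state changes the result of the manoeuvre by $O(e^{CkL}s^{\gamma q\beta_0})$, which is $O(s^2)$ after enlarging $q$. The final stopping pose is therefore within $O(s^{1+1/k})$ of $g^*$. The routine is accurate with $\omega=1/(2k)$. □

**Remark 2.** Condition (i) is local and concerns a ship initially at rest. Its inputs may depend arbitrarily on the model and on the initial pose. Any feedback achieving (2) implies (i), including one that uses the exact model and the full state.

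## 5. Small disturbances

Consider the disturbed ship

$$\dot g=g(\nu(w)+\delta_1(t)),\qquad \dot w=f(w,\tau)+\delta_2(t).$$

Let $\mathcal U_P$ be the controller that restarts the loop with period $P$.

**Theorem 3.** Suppose that the ship satisfies the hypotheses of Theorem 1, or those of Theorem 2 together with (i). For each $R$ there are $C,c,P_0>0$ with the following property. Let $P\ge P_0$, $w(0)\in\mathcal W$ and $\|\xi(0)\|\le R$. If $\delta_1$, $\delta_2$ and the sensor error are bounded by $e^{-CP}$, then under $\mathcal U_P$

$$\|\xi(t)\|+|\tau(t)|\le e^{-cP}\qquad\text{for all }t\ge P.$$

**Proof.** On one period, compare $\xi$ with the undisturbed solution $\xi^\circ$ that has the same initial state and the same input signal. By Assumption 1 and Gronwall's inequality, they differ by at most $e^{(C_1-C)P}$, where $C_1$ depends only on the ship and $R$. Choose $C$ so large that this difference plus the sensor error is at most $e^{-pP}$.

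The input is then exactly the one that the loop generates for $\xi^\circ$ under a sensor error of at most $e^{-pP}$. So Lemma 2 applies to $\xi^\circ$. With its constants $c,\eta$, we get $\|\xi(P)\|\le e^{-cP/2}$ for large $P$. This state again satisfies the hypotheses, so the argument repeats. On every later period, (3) bounds $\|\xi\|+|\tau|$ by a constant times $e^{-\eta cP/2}$. Decreasing $c$ completes the proof. □

**Remark 3.** For a known disturbance level $\varepsilon$, the choice $P=C^{-1}\log(1/\varepsilon)$ leaves an error of at most $\varepsilon^{c/C}$. The choice $P=\sqrt{\log(1/\varepsilon)}$ uses no ship data and still gives an error that tends to zero with $\varepsilon$.

## 6. Examples

### 6.1. A ship with heave, roll, pitch and fluid memory

Let $\zeta$ collect heave, roll and pitch, together with any finite number of sloshing or flexible modes. Let $V=(u,v,r,\dot\zeta)$, where $(u,v,r)$ is the velocity of the horizontal frame. Following the structure of [2], consider

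$$\begin{aligned}&\mathbf M(\zeta)\dot V+\mathbf C(\zeta,V)V+\mathbf D(\zeta,V)V+(0,\nabla\Pi(\zeta))+C_rw_r=\mathbf B(\zeta)\tau,\\ &\dot w_r=A_rw_r+B_rV,\end{aligned} \tag{13}$$

with $w=(V,\zeta,w_r)$. Here $\mathbf M,\mathbf C,\Pi,\mathbf B$ are smooth. The matrix $\mathbf D$ is a smooth function of $\zeta$, $V$ and the absolute values of finitely many linear forms in $V$. No symmetry of the hull is required. We assume the following, with unknown constants.

- **Inertia.** $\mathbf M$ is symmetric positive definite, and $\mathbf M$, $\mathbf M^{-1}$, $\partial_\zeta\mathbf M$ are bounded. Also $\|\mathbf C\|\le C\|V\|$ and $V^T(\dot{\mathbf M}-2\mathbf C)V=0$.
- **Damping.** $V^T\mathbf DV\ge c\|V\|^2$ and $\|\mathbf DV\|\le C(1+V^T\mathbf DV)$.
- **Restoring forces.** $\Pi(0)=0$ and $\zeta^T\nabla\Pi\ge c\|\zeta\|^2$. This excludes capsizing.
- **Fluid memory.** $A_r$ is Hurwitz, and some $P_r>0$ satisfies $P_rA_r+A_r^TP_r\le0$ and $P_rB_r=C_r^T$.
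- **Actuators.** $\mathbf B$ is bounded, and the first three rows of $\mathbf B(0)$ form $B_h=[e_1\ e_3]$, a surge force and a yaw moment. The other rows are arbitrary.

The model of [1], with $\mathbf D+\mathbf D^T>0$, is a special case.

**Corollary 1.** For every such ship, $\mathcal U$ achieves (2) from every initial state.

**Proof.** The energy $E=\frac12V^T\mathbf MV+\Pi+\frac12w_r^TP_rw_r$ is positive definite and proper, and

$$\dot E\le-V^T\mathbf DV+V^T\mathbf B\tau .$$

Let $\tau=0$. On a compact invariant set with $V=0$ we have $w_r=0$, because $A_r$ is Hurwitz. Then $\nabla\Pi=0$, and so $\zeta=0$. LaSalle's theorem gives global asymptotic stability. The linearization at rest satisfies the same hypotheses, so $A$ is Hurwitz.

For bounded inputs, let $Q>0$ solve $QA_r+A_r^TQ=-\mathrm{Id}$, and put

$$S=w_r^TQw_r+\frac{\zeta^T(\mathbf MV)_\zeta}{\sqrt{1+\|\zeta\|^2}},$$

where the subscript selects the $\zeta$-rows. The hypotheses give

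$$\dot S\le-\tfrac12\|w_r\|^2-c\|\zeta\|+C(1+V^T\mathbf DV).$$

For small $\epsilon>0$, the function $E+\epsilon S$ is proper, and its derivative is at most $C-c(\|V\|^2+\|w_r\|^2+\|\zeta\|)$. This gives uniform boundedness and uniform ultimate boundedness. Hence Assumption 1 holds on the whole space. Assumption 2 follows from Taylor's formula.

In a steady state of the linearization, $\dot\zeta=0$ and $w_r=-A_r^{-1}B_rV$. Therefore $G=D_h^{-1}B_h$, where $D_h$ is the horizontal block of $\mathbf D(0,0)-C_rA_r^{-1}B_r$. For this $w_r$ we have $V^TC_rw_r=-w_r^TA_r^TP_rw_r\ge0$, so $D_h$ has positive definite symmetric part. Thus $B_h^TG$, which consists of the surge and yaw rows of $G$, is invertible. Theorem 1 applies. □

### 6.2. A ship with one reversible propeller and a rudder

Take the model of [1] with $\mathbf D+\mathbf D^T>0$, and replace its force vector by

$$\big(\tau_1,\ Y_\delta\,\varphi(u)\tau_2,\ N_\delta\,\varphi(u)\tau_2\big).$$

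Here $\varphi$ is smooth and bounded, and $\varphi(u)=u^2$ near zero. The rudder has no effect at rest, and $G$ has rank one.

**Corollary 2.** If $d_{22}N_\delta\ne d_{32}Y_\delta$, then $\mathcal U$ achieves (2) for this ship from every initial state.

**Proof.** The forces are bounded, so the kinetic energy gives Assumption 1. We verify condition (ii) of Theorem 2. With $\tau_2=0$, a propeller pulse from rest produces exactly a forward translation by $d_{11}^{-1}\int\tau_1$.

Now apply $\tau=(a,az)$ for unit time, with $|z|\le1$. Then $u=O(a)$ and $(v,r)=a^3z(v_1,r_1)+O(a^4)$, with all terms decaying exponentially in time. The ship turns by $\phi=k_0a^3z+O(a^4)$, where $k_0$ is a nonzero multiple of $d_{22}N_\delta-d_{32}Y_\delta$. It moves forward by $O(a)$ and sideways by $k_1\phi+O(a^4)$, for a constant $k_1$. By continuity, every turn with $|\phi|\le|k_0|a^3/2$ is available.

Let $a=s^{1/4}$, and let the target $h$, with $|h|\le s$, have heading $\psi_*$. Turn by $\phi_1=|k_0|a^3/4$, translate by $l_1$, turn by $\psi_*-\phi_1$, and translate by $l_2$. The two turns together contribute $(O(a),O(a^4))$ to the final position. So the target is reached when

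$$l_1(\cos\phi_1,\sin\phi_1)+l_2(\cos\psi_*,\sin\psi_*)$$

equals a given vector of size $(O(a),O(a^4))$. The determinant is of order $a^3$, and Cramer's rule gives $l_1,l_2=O(a)$. Separate the four pulses by waits $qL$. For large $q$, Lemma 1(c) bounds the resulting error by $O(s^2)$. This proves (ii). □

## 7. Conclusion

For ships satisfying Assumption 1, global κ-exponential stabilization can be achieved without a model, without bounds on its parameters or order, and without velocity measurements. One controller serves all such ships with two effective actuators and a second-order expansion at rest. It also serves every smooth ship of this class that admits local Hölder-exponential parking by any means.

These are existence results. The controller is hybrid, its optimizations are treated as instantaneous, and the guaranteed rate depends on the ship and may be very small. We have not simulated it. Assumption (A3) is removed only for small disturbances. Station keeping in strong wind or current, ships without linear damping, and trajectory tracking with unknown internal dynamics are not addressed here.
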